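# Learning with a Clock: The Exact Error Exponent of Finite-Memory Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner reads $n$ tosses of a coin and must decide whether its bias is $p$ or $q$. It has $S$ memory states, and its update rule may depend on time. Cover, Freedman and Hellman described the form of the optimal rule in 1976, but left its error probability undetermined. We determine the exponent of this error, including the leading constant. For $\log^* n\ll S\ll n$, the optimal error is $\exp(-(1+o(1))\sqrt{\kappa nS})$, where

$$\kappa=\max_{\mu,\nu\ge0}\big\{-\nu\log(1-p+pe^{\mu})-\mu\log(1-q+qe^{-\nu})\big\}.$$

We also find the exact first-order trade-off between the two types of error. It starts at Stein's exponent and becomes a hyperbola at an explicit threshold. The results hold uniformly as $q-p\to0$ once $S$ is polylogarithmic. In particular, testing $\frac12-\gamma$ against $\frac12+\gamma$ with vanishing error $\delta$ takes $(\frac{27}{512}+o(1))\log^2(1/\delta)/(\gamma^3S)$ samples when memory is the bottleneck. For arbitrary pairs of distributions, we prove that the corresponding limit exists.

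## 1 Introduction

A learner that reads a stream must forget most of it. The simplest setting in which to ask what this costs is a test between two known coins. With unlimited memory, the theorems of Chernoff and Stein give the exact exponential rate at which the errors decay [1].

With limited memory, the answer depends on whether the learner knows the time. A fixed update rule on $S$ states has error bounded away from zero, however long the stream is [2]. A rule that changes with time can drive the error to zero with three states [3, 4]. This leads to the *finite sample problem* of Cover, Freedman and Hellman [5]: how small can the error be after $n$ samples with $S$ states? They showed that an optimal rule is deterministic and compares likelihood ratios with time-dependent thresholds. That description does not give the error. To our knowledge, no published result gives its exact exponent for growing, sublinear memory.

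**Why ask for the exact constant?** Bounds up to constant factors cannot say which statistic a learner should store. The exact answer is a divergence that differs from both the Kullback–Leibler divergence and the Chernoff information. It is attained by a counter whose increments are deliberately different from the log-likelihood ratio.

### Contributions

- Section 2 defines the problem and describes the answer in three scenarios. Section 3 compares it with earlier work.
- Section 4 gives a non-asymptotic lower bound for every test.
- Section 5 gives tests that match this bound to first order, uniformly in the gap $q-p$. It then shows that the normalized exponent converges for every pair of distributions.
- Appendix A contains the proofs.

## 2 A definition of finite-memory testing

**Data.** The samples $x_1,\dots,x_n$ are IID Bernoulli with parameter $p$ or $q$, where $0<p<q<1$. Put $\Delta=q-p$. Logarithms are natural, $\log^*$ is the iterated logarithm, and $\mathrm{kl}$ is the binary relative entropy.

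**Learner.** An $(n,S)$-test starts in a fixed state $v_0\in[S]$ and updates $v_t=u_t(v_{t-1},x_t)\in[S]$, where the maps $u_t$ are arbitrary. It outputs $p$ or $q$ as a function of $v_n$.

**Errors.** Let $\alpha=\mathbb P_p(\text{output }q)$ and $\beta=\mathbb P_q(\text{output }p)$. A test *has exponents* $(a,b)$ if $\alpha\le e^{-a}$ and $\beta\le e^{-b}$. Let $n^*(S,a,b)$ be the least $n$ for which such a test exists. Let $E(n,S)$ be the supremum of all $L$ such that some $(n,S)$-test has exponents $(L,L)$.

**Randomization.** Suppose the maps depend on a random seed, and the randomized test has exponents $(a,b)$. The mean of $e^a\alpha+e^b\beta$ over the seed is at most 2. Hence some seed gives exponents $(a-\log2,\,b-\log2)$, and randomization does not affect our asymptotic results.

**Rate function.** Put $\Lambda_r(\lambda)=\log(1-r+re^\lambda)$, and define

$$f(\mu,\nu)=-\nu\Lambda_p(\mu)-\mu\Lambda_q(-\nu),\qquad F(y)=\max_{0\le\mu\le y,\ \nu\ge0}f(\mu,\nu),\qquad \kappa=\kappa(p,q)=\max_{y\ge0}F(y).$$

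The function $s(\mu)=\Lambda_p(\mu)/\mu$ increases from $p$ to $1$ on $(0,\infty)$. Define $\mu_0$ by $s(\mu_0)=q$. For $0<\mu<\mu_0$, put $J(\mu)=\mathrm{kl}(s(\mu)\|q)$.

**Lemma 1 (The rate function is concave).** *The function $\mu J(\mu)$ has a unique maximizer $\mu^*\in(0,\mu_0)$. We have $F(y)=yJ(y)$ for $0<y\le\mu^*$ and $F(y)=\kappa$ for $y\ge\mu^*$. The function $F$ is concave and nondecreasing, with $F(0)=0$.*

### 2.1 Three scenarios

Let $a\le b$. The other case follows by exchanging the hypotheses and flipping the bits. Under the conditions of Theorem 2,

$$n^*(S,a,b)=(1+o(1))\,\frac{ab}{S\,F(a/S)}.\tag{1}$$

**Scenario 1 (One error matters much more than the other).** If $a\le\mu^*S$, then (1) reads $b\sim n\,\mathrm{kl}(s(a/S)\|q)$. As $a/S\to0$, we recover Stein's exponent $\mathrm{kl}(p\|q)$.

**Scenario 2 (Both errors must be very small).** If $a\ge\mu^*S$, then (1) reads $ab\sim\kappa nS$. Only the product of the exponents matters. For $(p,q)=(\frac14,\frac34)$ we have $\kappa\approx0.373$, so $E(n,S)\approx0.61\sqrt{nS}$.

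**Scenario 3 (The coins are nearly fair).** Let $p=\frac12-\gamma$, $q=\frac12+\gamma$ and $a=b=L=\log(1/\delta)$, with $\gamma,\delta\to0$. Lemma 2 in the appendix gives $\kappa\sim512\gamma^3/27$. Therefore

$$n^*=\Big(\frac{27}{512}+o(1)\Big)\frac{L^2}{\gamma^3S}\qquad\text{for }\ \log^{13}(L/\gamma)\le S=o(L/\gamma).$$

## 3 How do these results compare with earlier work?

**Finite-memory statistics.** Exact results are known for time-invariant machines with infinitely many samples [2], and have recently been extended to adversarial samples [6]. The survey [7] concentrates on time-invariant machines. It reports no nontrivial problem whose sample–memory curve is completely known.

**Tandem networks.** An $(n,S)$-test is a chain of $n$ sensors passing $S$-valued messages. For one-bit messages, Tay, Tsitsiklis and Win [8] proved that the error decays subexponentially. Under finite Kullback–Leibler divergences, they showed that its exponent is $O(n^d)$ for every $d>1/2$. For coins, Theorem 1 bounds the exponent by $\sqrt{\kappa nS}+2$ for every $S$.

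**The coin problem.** An $(n,S)$-test is also a read-once branching program of width $S$. Constant width was studied in [9, 10], and bias of order $n^{-1/2}$ in [11]. Braverman, Garg and Zamir [12] found a threshold at bias $\gamma=n^{-c}$. Width $O(\log n)$ suffices for $c<1/3$, and polynomial width is necessary for $c>1/3$. This determines the number of memory bits up to a constant factor. Kazemi and Jog [13] study the related information complexity. For vanishing error, Scenario 3 determines the number of *states* up to a factor $1+o(1)$.

**Techniques.** Products of two error exponents appear in lower bounds for relay networks [14] and for amplifying formulas [15]. The closest precedent for our lower bound is Wang's potential for deterministic approximate counting [16]. That potential also sums an envelope over the states of a layer, but it relies on worst-case inputs. Our tests use Page's CUSUM procedure [17] and classical AND–OR amplification [14]. Running a recursion without paying for a stack is also central to the construction in [12].

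## 4 A lower bound for every test

**Theorem 1 (Each state contributes at most $\kappa$ per sample).** *If an $(n,S)$-test has exponents $a,b>0$, then*

$$ab-a-b\ \le\ nS\,F(a/S)\ \le\ \kappa nS.$$

*In particular, $E(n,S)\le\sqrt{\kappa nS}+2$.*

The proof is in Appendix A.2. Starting the test from state $v$ at time $t$ gives a shorter test, with its own errors $\alpha$ and $\beta$. Up to a truncation, we attach to this shorter test the line $z\mapsto-\log\beta-z\alpha$. We then integrate the upper envelope of these lines against $dz/z$. One error enters logarithmically and the other linearly, which makes the linear terms cancel exactly.

**Remark 1 (What if the error is a constant?).** A majority vote over a constant number of runs reduces error $1/3$ to $e^{-3}$, at a constant factor in $n$ and $S$. So the coin problem with error $1/3$ requires $nS=\Omega(\gamma^{-3})$. At $\gamma=n^{-c}$ this gives $S=\Omega(n^{3c-1})$, an explicit form of the lower bound in [12].

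## 5 Tests that attain the bound

**Theorem 2 (The lower bound is exact to first order).** *Fix $\eta>0$. Consider a sequence of instances $(p,q,S,a,b)$ with $\eta\le p<q\le1-\eta$ and $a\le b$, such that*

$$b\to\infty,\qquad\log b=o(a),\qquad\log^{13}(b/\Delta)\le S=o(b/\Delta).$$

*Then (1) holds.*

The proof is in Appendices A.3 and A.4. We have not optimized the power 13.

**Remark 2 (What does an optimal test look like?).** Fix $p,q$ and let $a=b$. Cut the stream into about $a/(\mu^*S)$ blocks. In each block, accumulate $x_t-s(\mu^*)$ in a counter of height about $S$ that is not allowed to fall below zero. The clock supplies the fractional part of the counter. Output $q$ if the counter reaches the top in every block.

**Remark 3 (Why not accumulate the log-likelihood ratio?).** For small $\Delta$, subtracting $s=s(\mu)$ from each sample gives

$$\mu J(\mu)\approx\frac{(s-p)(q-s)^2}{p^2(1-p)^2}.$$

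The log-likelihood ratio corresponds to $s\approx p+\Delta/2$. The maximum is at $s\approx p+\Delta/3$, and it is larger by a factor of $32/27$.

For a fixed pair of distributions, far fewer states suffice. The definitions of a test and of $E(n,S)$ extend to any sample space, using measurable maps $u_t$.

**Theorem 3 (The limit exists for every pair of distributions).** *Let $P\ne Q$ be probability distributions that are not mutually singular. There is a constant $\kappa(P,Q)\in(0,\infty]$ such that*

$$\frac{E(n,S)^2}{nS}\to\kappa(P,Q)\qquad\text{as }\ n\to\infty,\quad \frac{S}{\log^*n}\to\infty,\quad\frac Sn\to0.$$

*For coins with $0<p<q<1$, it equals $\kappa(p,q)$. It is finite whenever $\log(dQ/dP)$ is bounded.*

Appendix A.5 gives the proof and a variational formula (5) for the constant.

## 6 Discussion

For two coins, equation (1) is the counterpart of the Chernoff and Stein theorems under sublinear memory. Three questions are not settled here. First, for general distributions our formula for $\kappa(P,Q)$ is a supremum over finite tests, and we have no closed form. Second, for $S=\sigma n$ we determine the exponent only to first order as $\sigma\to0$. Third, Theorem 1 applies to constant memory and to constant error, but we do not claim that it is sharp there.

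## References

[1] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 1952.

[2] M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.

[3] T. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 1969.

[4] J. Koplowitz. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Trans. Inform. Theory*, 1975.

[5] T. Cover, M. Freedman and M. Hellman. Optimal finite memory learning algorithms for the finite sample problem. *Information and Control*, 1976.

[6] M. Managoli and V. Prabhakaran. Memory constrained adversarial hypothesis testing. arXiv:2605.12063.

[7] T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.

[8] W. P. Tay, J. Tsitsiklis and M. Win. On the subexponential decay of detection error probabilities in long tandems. *IEEE Trans. Inform. Theory*, 2008.

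[9] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

[10] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

[11] M. Braverman, S. Garg and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

[12] M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

[13] H. Kazemi and V. Jog. Tight information complexity of the coin problem in the broadcast model. arXiv:2608.02776.

[14] E. Moore and C. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 1956.

[15] R. Boppana. Amplification of probabilistic Boolean formulas. *FOCS*, 1985.

[16] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149.

[17] E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.

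[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

## A Proofs

We use three standard facts.

- **Hoeffding's lemma [18].** A centered variable $Y$ in an interval of length $c$ satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda^2c^2/8}$.
- **Ville's inequality.** A nonnegative supermartingale started at 1 reaches $x$ with probability at most $1/x$.
- **The maximal Azuma–Hoeffding inequality.** Suppose the increments of a martingale lie, conditionally on the past, in intervals of lengths $c_i$. The probability that it ever moves by $x$ or more is at most $2\exp(-2x^2/\sum c_i^2)$.

### A.1 The rate function

**Proof of Lemma 1.** Write $s=s(\mu)$, so that $f(\mu,\nu)=\mu[-\nu s-\Lambda_q(-\nu)]$. If $s\ge q$, the maximum over $\nu\ge0$ is $0$. If $s<q$, the maximum is $\varphi(\mu):=\mu J(\mu)$, attained at

$$\nu=\nu(\mu)=\log\frac{q(1-s)}{s(1-q)}.\tag{2}$$

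Let $0<\mu<\mu_0$ and $r=\Lambda_p'(\mu)$. Then $p<s<r$, $s'=(r-s)/\mu$ and $r'=r(1-r)$. Differentiating gives

$$\varphi'=J-\nu(r-s)=\nu(1-r)-\log\frac qs,\qquad\varphi''=\frac{(r-s)^2}{\mu s(1-s)}-\nu r(1-r).$$

We claim that $\varphi'\ge0$ implies $\varphi''<0$. Strict convexity of $\mathrm{kl}(\cdot\|q)$ gives $J<\nu(q-s)$, so $\varphi'\ge0$ forces $r<q$. Hence

$$\nu(1-r)\ge\log\frac qs>\log\frac rs\ge\frac{r-s}{r}.$$

Also,

$$\mu s=\Lambda_p(\mu)=\log\frac{1-p}{1-r}\ge\log\frac{1-s}{1-r}\ge\frac{r-s}{1-s}.$$

These two inequalities give $\varphi''<(r-s)-(r-s)=0$.

The function $\varphi$ is positive on $(0,\mu_0)$ and tends to zero at both ends. By the claim, every critical point is a strict local maximum. So there is exactly one critical point $\mu^*$. The function is increasing and concave before $\mu^*$, and decreasing after it. The lemma follows. ∎

In Lemma 2 and in Appendices A.3 and A.4, implied constants depend only on $\eta$.

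**Lemma 2 (Scales).** *Let $\eta\le p<q\le1-\eta$. Then $\mu^*=\Theta(\Delta)$. For $0<\mu\le\mu^*$, we have $J(\mu)=\Theta(\Delta^2)$ and $\nu(\mu)=O(\Delta)$. Moreover,*

$$\kappa=\frac{4\Delta^3}{27p^2(1-p)^2}+O(\Delta^4).$$

**Proof.** We have $q>s(\mu^*)\ge1-\log(1/p)/\mu^*$, so $\mu^*=O(1)$. On this range $\Lambda_p''=\Omega(1)$. Hence $\Delta>s(\mu^*)-p=\Omega(\mu^*)$. Equation (2) gives $\nu(\mu)=O(\Delta)$.

Hoeffding's lemma gives $f(\mu,\nu)\ge\mu\nu(\Delta-(\mu+\nu)/8)$. Taking $\mu=\nu=8\Delta/3$ shows that $\kappa\ge64\Delta^3/27$. For $\mu\le\mu^*$,

$$\kappa/\mu^*=J(\mu^*)\le J(\mu)\le\mathrm{kl}(p\|q)=O(\Delta^2).$$

This gives both $\mu^*=\Omega(\Delta)$ and $J(\mu)=\Theta(\Delta^2)$.

Finally, for $\mu,\nu=O(\Delta)$, Taylor expansion gives

$$f(\mu,\nu)=\mu\nu\big(\Delta-\tfrac12p(1-p)(\mu+\nu)\big)+O(\Delta^4).$$

The main term is largest at $\mu=\nu=2\Delta/(3p(1-p))$, where it has the stated value. ∎

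### A.2 Proof of Theorem 1

Let $\alpha_{t,v}$ and $\beta_{t,v}$ be the errors of the test when it is started in state $v$ at time $t$. Define

$$\tilde\beta_{t,v}=\beta_{t,v}+e^{-b},\qquad\ell_{t,v}(z)=-\log\tilde\beta_{t,v}-z\alpha_{t,v},\qquad\Psi_t=\int_b^{be^a}\max_v\ell_{t,v}(z)\,\frac{dz}z.$$

**The two ends.** At time $n$, each line is either $b-z$ or $-\log(1+e^{-b})$. Both are nonpositive for $z\ge b$, so $\Psi_n\le0$. At time $0$, the initial state has $\ell_{0,v_0}(z)\ge b-\log2-ze^{-a}$. Hence

$$\Psi_0\ge a(b-\log2)-b\ge ab-a-b.$$

**One state.** Fix a state at time $t-1$, with line $\ell$. Use subscripts $0$ and $1$ for its successors on the two values of $x_t$. Then

$$\alpha=(1-p)\alpha_0+p\alpha_1,\qquad\tilde\beta=(1-q)\tilde\beta_0+q\tilde\beta_1.$$

Put $\nu=\log(\tilde\beta_0/\tilde\beta_1)$, $B=-\Lambda_q(-\nu)$ and $D=\alpha_1-\alpha_0$. We obtain

$$\ell-\ell_0=B-pDz,\qquad\ell-\ell_1=B-\nu+(1-p)Dz.$$

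We claim that every interval $I=[z_0,z_0e^y]$ with $z_0>0$ and $y\ge0$ satisfies

$$\int_I\big(\ell-\max(\ell_0,\ell_1)\big)\frac{dz}z\le F(y).\tag{3}$$

Suppose first that $\nu\le0$. Jensen's inequality gives $B\le q\nu$, so

$$\ell-\max(\ell_0,\ell_1)\le(1-p)(\ell-\ell_0)+p(\ell-\ell_1)=B-p\nu\le\Delta\nu\le0.$$

Now suppose that $\nu>0$. Split $I$ at $z_1=z_0(1-p+pe^y)$. Bound $\ell-\max(\ell_0,\ell_1)$ by $\ell-\ell_1$ to the left of $z_1$, and by $\ell-\ell_0$ to the right. The integral is then at most

$$By-\nu\log\frac{z_1}{z_0}+D\big[(1-p)(z_1-z_0)-p(z_0e^y-z_1)\big].$$

The bracket vanishes by the choice of $z_1$. What remains is $By-\nu\Lambda_p(y)=f(y,\nu)\le F(y)$. This proves (3).

**One time step.** The upper envelope at time $t-1$ divides $[b,be^a]$ into intervals, with at most one interval for each state. Let $y_v$ be the logarithmic length of the interval of state $v$, or zero if it has none. Then $\sum_vy_v=a$. The envelope at time $t$ lies above the lines of both successors of $v$. By (3) and concavity,

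$$\Psi_{t-1}-\Psi_t\le\sum_{v\in[S]}F(y_v)\le S\,F(a/S).$$

Summing over $t$ proves the theorem. ∎

### A.3 The basic counter

A *block* has parameters $\mu\in(0,\mu^*]$ and $\theta\in[0,1]$, an integer height $h$, and a length $m$ divided into epochs of $T$ steps. Put $\bar s=s(\mu)+\mu\theta$.

A counter $Z$ starts at $0$. Each step adds $x-\bar s$ for a fresh sample $x$, and possibly some rounding noise. We assume that the total increment $U$ of an epoch satisfies

$$\mathbb E_r[e^{\lambda U}\mid\text{past}]\le\exp\big(T(\Lambda_r(\lambda)-\lambda\bar s+\theta\lambda^2)\big)\qquad(\lambda\in\mathbb R,\ r\in\{p,q\}).\tag{4}$$

At the end of an epoch, the block *fires* if $Z\ge h$. If $Z<0$, we *push* the counter by adding the least integer that makes it nonnegative.

A *plain* block has $T=1$, $\theta=0$ and no noise. Until it fires, its counter after $t$ steps lies in $(\mathbb Z-\bar st)\cap[0,h)$. A plain block therefore uses $h+1$ states and $m$ samples.

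**Lemma 3 (Errors of one block).**

$$\mathbb P_p(\text{fire})\le O(1+\Delta^2m)\,e^{-\mu h},\qquad\mathbb P_q(\text{no fire})\le\exp\big(-mJ(\mu)+O(\Delta h+\theta\Delta^2m)\big).$$

**Proof.** For the analysis, let the counter continue after firing. After $j$ epochs, write $Z_j=V_j+A_j$, where $V_j$ is the sum of the increments and $A_j$ is the sum of the pushes. A push ends below 1, so $A_j\le1+\max_{0\le i\le j}(-V_i)$.

Under $p$, (4) gives $\mathbb E[e^{\mu U}\mid\text{past}]\le1$. A push of size $u$ raises $e^{\mu Z}$ by at most $\mu e^\mu u$. Thus $e^{\mu Z_j}-\mu e^\mu A_j$ is a supermartingale. Stopping it when the block fires gives

$$e^{\mu h}\,\mathbb P_p(\text{fire})\le1+\mu e^\mu\,\mathbb E_pA_{m/T}.$$

Since $\bar s-p=O(\Delta)$, (4) with $\lambda=-\Delta$ shows that $e^{-\Delta V_j-C\Delta^2jT}$ is a supermartingale for some constant $C$. Ville's inequality gives $\mathbb E_p\max_j(-V_j)\le C\Delta m+1/\Delta$. The first bound follows because $\mu=O(\Delta)$.

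If the block does not fire, then $V_{m/T}<h$. Take $\nu=\nu(\mu)=O(\Delta)$. Markov's inequality and (4) give

$$\mathbb P_q(V_{m/T}<h)\le e^{\nu h}\,\mathbb E_qe^{-\nu V_{m/T}}\le\exp\big(\nu h-mJ(\mu)+m\theta\nu(\mu+\nu)\big).\qquad∎$$

When $\Delta$ is small, a useful counter can be much taller than $S$. The next lemma simulates such a counter while preserving the product of time and memory to first order. Put

$$M=\lceil\log^2(b/\Delta)\rceil,\qquad J^*=J(\mu^*).$$

**Lemma 4 (A tall counter in few states).** *Suppose that $b\to\infty$, $1\le H\le\log^2b$ and $M^6\le S<H/\Delta$. For some $h\in[H/\Delta,2H/\Delta]$, there is a randomized procedure that uses $(1+o(1))S$ states and $(1+o(1))bh/(J^*S)$ samples, and satisfies*

$$\mathbb P_p(\text{fire})\le O(b)\,e^{-\mu^*h},\qquad\mathbb P_q(\text{no fire})\le e^{-(1-o(1))b}.$$

**Proof.** Define grid sizes, window lengths and durations by

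$$g_k=\lfloor S/M^3\rfloor M^k,\qquad W_k=M^3g_k,\qquad T_k=M^2g_k^2.$$

Let $d\ge0$ be the largest integer with $W_d\le H/\Delta$. Then $d\le\log(H/\Delta)\le\sqrt M$. Let $h$ be the least multiple of $W_d$ that is at least $H/\Delta$. Then $h\le2H/\Delta$ and $h\le MW_d$.

*An ideal block.* Take $\mu=\mu^*$ and $T=T_d\le\Delta^{-2}$. Let $m$ be the least multiple of $T$ that is at least $b/J^*$. By Lemma 2, $m\sim b/J^*$.

After step $t$, do the following for $k=0,\dots,d$ in order. If $T_k$ divides $t$, round $Z$ randomly and without bias to an adjacent multiple of $g_k$. By Hoeffding's lemma, (4) holds with

$$\theta=\sum_{k=0}^d\frac{g_k^2}{8T_k}=\frac{d+1}{8M^2}=o(1).$$

Lemma 3 gives both claimed error bounds for this ideal block.

*Large moves are rare.* A *$k$-epoch* consists of the $T_k$ steps between consecutive multiples of $T_k$. Call it *bad* if, at some moment before its level-$k$ rounding, $Z$ differs from its value at the start of the $k$-epoch by more than $W_k/M=M^2g_k$.

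Under $p$, the drift during a $k$-epoch is $O(\Delta T_k)=O(g_k)$, because $\Delta W_k\le H\le M$. The squared ranges of the martingale increments sum to at most $T_k+kT_k/M^2\le2M^2g_k^2$. For large $M$, a $k$-epoch is therefore bad with probability at most $2e^{-M^2/4}$.

There are at most $(d+1)m=e^{O(\sqrt M)}$ such epochs over all levels, and $\mu^*h=O(M)$. So the probability under $p$ that any of them is bad is eventually at most $e^{-\mu^*h}$.

*Implementation.* We define a routine $R_k$ that executes one $k$-epoch. Its input is a multiple of $g_k$ in a half-open window $I$ of length $W_k$, where $I$ is determined by the clock. Let $I^+$ be $I$ extended by $W_k/M$ on each side.

- The routine $R_0$ stores $Z$ exactly while $Z\in I^+$. This takes $W_0(1+2/M)$ states and $T_0$ samples.
- For $k\ge1$, the routine $R_k$ cuts $I^+$ into $M+2$ windows of length $W_{k-1}$ and makes $M^2$ sweeps. Each sweep visits these windows in a fixed order, allotting to each the running time of $R_{k-1}$. If $Z$ lies in the current window and has not been updated in this sweep, control passes to $R_{k-1}$. Otherwise the routine waits and ignores the samples.

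If the value that a routine must store falls outside $I^+$, it reports *overflow*. This can happen only in a bad epoch. Otherwise the routine ends with its level-$k$ rounding and returns $Z$.

While waiting, $R_k$ stores a point of $I^+\cap g_{k-1}\mathbb Z$ and one bit recording whether that point has been updated. This takes $2(M+2)M^3$ states. While $R_{k-1}$ has control, $R_k$ stores nothing, since the clock identifies the window and the sweep. The state counts of the levels therefore add.

Each epoch of the whole block is one sweep of $R_d$ over the $h/W_d\le M$ windows of $[0,h)$. The firing and pushing rules are applied when $R_d$ returns. Any overflow makes the procedure fire.

The total number of states is

$$W_0(1+2/M)+O((d+1)M^4)=(1+o(1))S.$$

The routine $R_k$ takes $T_k(M+2)^k$ samples, so the total number of samples is

$$m(M+2)^d\frac h{W_d}=\frac{mh}{W_0}\Big(1+\frac2M\Big)^d=(1+o(1))\frac{bh}{J^*S}.$$

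Whether a sample is used depends only on the past, so the samples that are used are IID. The procedure follows the ideal block until an overflow occurs. Overflow adds at most $e^{-\mu^*h}$ to the first error and cannot increase the second. ∎

### A.4 Proof of Theorem 2

Put $N=ab/(SF(a/S))$. Since $a,b\to\infty$, Theorem 1 gives $n^*\ge(1-o(1))N$.

For the upper bound, we construct randomized tests with $(1+o(1))N$ samples, $(1+o(1))S$ states and exponents $((1-o(1))a,(1-o(1))b)$. The only lower bound on $S$ that we use is $S\ge M^6$.

This is enough. Apply the construction to $(\lfloor(1-\varepsilon)S\rfloor,(1+\varepsilon)a,(1+\varepsilon)b)$ and fix the seed. By Lemma 1, this substitution changes $N$ by a factor $1+O(\varepsilon)$. Then let $\varepsilon\to0$.

Put $\rho=a/(\mu^*S)$. By passing to subsequences, we may assume that one of the following three cases holds. In the last two, $N=\rho b/J^*$.

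**Case 1: $\rho\le1$.** Use one plain block with $\mu=a/S$, $h=S$ and $m=\lceil b/J(\mu)\rceil\sim N$. Output $q$ if it fires. Lemmas 2 and 3 give exponents $a-O(\log b)$ and $b-O(\Delta S)$, as required.

**Case 2: $\rho>1$ and $\rho\to\rho_\infty<\infty$.** Fix an integer $k$, and put $R=\lceil k\rho_\infty\rceil\ge k$ and $K=R^2$. Use plain blocks with $\mu=\mu^*$, $h=\lfloor S/k\rfloor$ and $m=\lceil b/(KJ^*)\rceil$. By Lemma 3, each has exponents

$$a_0=(1-o(1))\frac a{k\rho_\infty},\qquad b_0=(1-o(1))\frac bK.$$

Run $K$ blocks and output $q$ if at least $R$ of them fire. Then

$$\alpha\le2^Ke^{-Ra_0}\le e^{-(1-o(1))a},\qquad\beta\le2^Ke^{-(K-R)b_0}\le e^{-(1-1/k-o(1))b}.$$

To schedule the blocks, define job $(j,i)$ for $0\le j<K$ and $0\le i<R$. It runs the next block when $j$ blocks have finished and $i$ of them have fired. Give it the number $jR+i$. Process the jobs in order, in batches of $k$, giving each batch $m$ samples and each job in the batch its own $h+1$ states.

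After job $(j,i)$, the learner has either decided, or needs job $(j+1,i)$ or $(j+1,i+1)$. That job's number is larger by at least $R\ge k$, so it belongs to a later batch. The learner waits for it in a state that records its name.

This uses at most $k(h+1)+KR+2=(1+o(1))S$ states and

$$\lceil KR/k\rceil\, m\le(1+O(1/k)+o(1))N$$

samples. Let $k\to\infty$ sufficiently slowly.

**Case 3: $\rho\to\infty$.** Put $H=\min(\sqrt{a\log b},\log^2b)$, so that $\log b=o(H)$ and $H=o(a)$. If $S\ge H/\Delta$, use a plain block with $\mu=\mu^*$, $h=S$ and $m=\lceil b/J^*\rceil$. Otherwise use the procedure of Lemma 4. In both cases the resource and error bounds stated in Lemma 4 hold, with $\log b=o(\mu^*h)$ and $\mu^*h=o(a)$.

Run $r=\lceil a/(\mu^*h)\rceil$ copies in sequence, and output $q$ if all of them fire. This needs one additional state. Since $r\to\infty$ and $r\le b$,

$$\alpha\le\big(O(b)e^{-\mu^*h}\big)^r\le e^{-(1-o(1))a},\qquad\beta\le re^{-(1-o(1))b}=e^{-(1-o(1))b}.$$

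The number of samples is $(1+o(1))rbh/(J^*S)=(1+o(1))N$. ∎

### A.5 Proof of Theorem 3

**Step 1: coins with $S\ge\log^{13}n$.** Theorem 1 gives the upper bound on $E(n,S)$ for every $S$. For the lower bound, fix $\varepsilon>0$ and apply Theorem 2 with $a=b=(1-\varepsilon)\sqrt{\kappa nS}$. Its conditions hold because $S=o(b)$ and $b=o(n)$. Eventually $F(a/S)=\kappa$ and $n^*(S,a,b)\le n$.

**Step 2: coins with $S<\log^{13}n$.** Given a test with exponents $(\lambda,\lambda)$, run $r$ groups of $r$ copies. Output $q$ if all copies in some group do. This multiplies the number of samples by $r^2$ and adds two states. The errors are at most $re^{-r\lambda}$ and $(re^{-\lambda})^r$. Both exponents are therefore at least $r(\lambda-\log r)$.

Put $S_0=S-4\log^*n-2\sim S$ and $n_0=S_0^2=o(n)$. Step 1 gives an $(n_0,S_0)$-test with both exponents equal to $\lambda_0\sim\sqrt{\kappa n_0S}$. Given a test with $n_j$ samples and exponent $\lambda_j$, put $w_j=\sqrt{n/n_j}$ and proceed as follows.

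- If $\log w_j>2\sqrt{\lambda_j}$, amplify with $r=\lceil e^{\sqrt{\lambda_j}}\rceil$ and continue.
- Otherwise amplify with $r=\lfloor w_j\rfloor$ and stop.

For large $\lambda_0$, each continuing step gives $\lambda_{j+1}\ge e^{\sqrt{\lambda_j}}\ge4\lambda_j$ and $w_{j+1}\ge e^{\sqrt{\lambda_0}}/2$. Two continuing steps give $\lambda_{j+2}\ge e^{\lambda_j}$. Hence there are at most $2\log^*n+1$ steps, and the final test has at most $S$ states.

Each step multiplies $\lambda_j/\sqrt{n_j}$ by at least $1-2/\sqrt{\lambda_j}$, and the product of these factors tends to 1. The last $w_j$ tends to infinity, so the final test uses between $(1-o(1))n$ and $n$ samples. Its exponent is therefore at least $(1-o(1))\sqrt{\kappa nS}$.

**Step 3: general pairs.** For $\lambda>\log2$, write $\kappa_\lambda=\kappa(e^{-\lambda},1-e^{-\lambda})$. Define

$$\kappa(P,Q)=\sup\Big\{\frac{\kappa_\lambda}{n_0S_0}:\ \lambda>\log 2\text{ and some }(n_0,S_0)\text{-test for }(P,Q)\text{ has exponents }(\lambda,\lambda)\Big\}.\tag{5}$$

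Counting the occurrences of an event $A$ with $P(A)\ne Q(A)$ shows that this set is nonempty. Thus $\kappa(P,Q)>0$.

Fix a test that appears in (5). By randomizing its output, we can make both errors exactly $e^{-\lambda}$. Successive runs then produce IID tosses of a coin with parameter $e^{-\lambda}$ or $1-e^{-\lambda}$. Feed these tosses to a $(\lfloor n/n_0\rfloor,\lfloor S/S_0\rfloor)$-test from Steps 1 and 2. The combined test has at most $S$ states, so

$$\liminf\frac{E(n,S)^2}{nS}\ge\frac{\kappa_\lambda}{n_0S_0}.$$

Taking the supremum gives the lower bound. It also shows that $E(n,S)\to\infty$.

Conversely, $E(n,S)$ is finite because $P$ and $Q$ are not mutually singular. Put $\lambda=E(n,S)-1$. Evaluating $f$ at $\mu=\nu=\lambda$ gives $\kappa_\lambda\ge\lambda^2-2\lambda\log2$, while (5) gives $\kappa_\lambda\le\kappa(P,Q)\,nS$. Hence

$$\limsup\frac{E(n,S)^2}{nS}\le\kappa(P,Q).$$

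Finally, suppose that $|\log(dQ/dP)|\le B$. Put $p=1/(1+e^B)$ and $q=1-p$. Then

$$G_0=\frac{qP-pQ}{q-p},\qquad G_1=\frac{qQ-pP}{q-p}$$

are probability distributions, with $P=(1-p)G_0+pG_1$ and $Q=(1-q)G_0+qG_1$. Replacing each toss $x$ by a draw from $G_x$ turns any test for $(P,Q)$ into a randomized test for the two coins. Theorem 1 then gives $\kappa(P,Q)\le\kappa(p,q)<\infty$. ∎
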